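\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{corollary}[Thm]{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Recovery of Arbitrarily Placed Scatterers with Random Phases in Frequency Agile Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency agile radar (FAR) that sends $N$ pulses on continuously distributed carriers can identify $N/2$ scatterers by exhaustive search. Known guarantees for $\ell_1$ minimization either lose at least a factor $\log N$ or require randomly placed scatterers. This paper removes the loss for scatterers with random phases. We use the narrowband on-grid model, with a fixed number $M$ of high resolution range bins and $N$ large. The positions are arbitrary but chosen independently of the carriers, the magnitudes are arbitrary, and the phase factors are independent with zero mean. We prove that, with $M^{\star}\ge M$ available carriers, $\ell_1$ minimization recovers on the order of $N\min\{1,\log M^{\star}/\log N\}$ scatterers with high probability. For continuous carriers this number is linear in $N$. The order is optimal for continuous carriers, and for every $M^{\star}$ when $N$ is a power of two. The main step is a bound on the negative moments of the Gram matrix of an arbitrary fixed support.
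\end{abstract}

\section{Introduction}
A frequency agile radar (FAR) draws a new random carrier for each of its $N$ narrowband pulses. Coherent processing of the echoes divides a coarse range bin into $M$ high range resolution (HRR) bins and $N$ Doppler bins, and the unpredictable carriers make the radar hard to jam \cite{Axelsson2007,Huang2018}. There are only $N$ samples for $MN$ unknowns, so the matched filter output has a sidelobe pedestal that can hide weak scatterers. Compressed sensing (CS) is used to remove it.

We consider the question of how many scatterers can be recovered in this way. {\it Huang et al.} \cite{Huang2018} prove that, for continuously distributed carriers, any $N$ columns of the sensing matrix are almost surely independent. Hence $\ell_0$ minimization recovers $N/2$ scatterers. For $\ell_1$ minimization with $M$ carriers, their coherence analysis gives order $\sqrt{N/\log(MN)}$. They also observe numerically that a discrete set of carriers gives a worse spark than a continuous one. It is natural to ask whether $\ell_1$ minimization can reach the linear order of $\ell_0$ minimization, and what role the number of carriers plays.

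Later analyses of FAR use coherence or block coherence \cite{Wang2019,Mishra2020}, or compare FAR by simulation with phase transitions computed for Gaussian matrices \cite{Li2021}. General CS theory for random Fourier measurements offers two kinds of results. Those that allow an arbitrary support lose at least a factor $\log N$ \cite{Candes2006,Rauhut2007,Candes2011,Burstein2026}, even if the signs are random \cite{Candes2007}. Those that reach linear sparsity at a fixed sampling ratio assume a uniformly random support \cite{Chen2026a,Chen2026b}. For sampled discrete Fourier matrices this restriction cannot simply be dropped, because periodic supports are counterexamples \cite{Candes2006,Chen2026a}.

This paper shows that FAR overcomes this obstruction when its carriers are finely spaced. Let $M^{\star}\ge M$ be the number of available carriers, with $M^{\star}=\infty$ in the continuous case. In the narrowband on-grid model, fix any set of $K$ range-Doppler cells before the carriers are drawn. Give the scatterers arbitrary magnitudes and independent zero-mean phase factors. For $N$ large in terms of $M$, we prove that $\ell_1$ minimization recovers the scene with high probability whenever
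\begin{equation}\label{equ:intro}
N\ \ge\ C K\log(2M)\left(M+\frac{\log N}{\log M^{\star}}\right),
\end{equation}
where $C$ is an absolute constant. We also give a converse when $N$ is a power of two. For such $N$ and fixed $M$, the number of scatterers recoverable on the worst fixed support is therefore of the exact order
\begin{equation}
N\min\left\{1,\frac{\log M^{\star}}{\log N}\right\}.
\end{equation}
It is proportional to the number of bits in the frequency code until it saturates at order $N$, although the total bandwidth stays the same. The results are asymptotic. The constants are very large, and we do not claim that the dependence on $M$ is optimal.

Section \ref{sec:model} describes the signal model, and Section \ref{sec:CS} recalls the facts from CS and probability that we need. The main results are in Section \ref{sec:FAR}, and Section \ref{sec:con} concludes. The two longer proofs are in the appendices.

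Our notation is as follows. Vectors and matrices are bold, $j:=\sqrt{-1}$, and $^H$ is the conjugate transpose. For an index set $\cS$, $\bm x_{\cS}$ is the sub-vector, $\bm A_{\cS}$ the column sub-matrix, and $\bm P_{\cS}$ the coordinate projection. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, $\mathbb P$ for probability and $\E$ for expectation. The vectors $\bm g,\bm g'\in\mathbb C^{MN}$ are independent, with independent circular Gaussian entries of unit variance. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences.

\section{Signal Model}\label{sec:model}
\subsection{Radar Returns Model}
We use the model analyzed in \cite{Huang2018}. Pulse $n=0,\dots,N-1$ is sent at time $nT_r$ on the carrier $f_c+d_nB$. The frequency codes $d_n$ are independent with a common law $\mu$. This law is uniform on $\{0,1/M^{\star},\dots,1-1/M^{\star}\}$ for an integer $M^{\star}\ge M\ge2$, or uniform on $[0,1)$. In the second case we write $M^{\star}=\infty$ and $1/\log M^{\star}=0$.

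A scatterer with range $r$ and velocity $v$ contributes to the $n$-th sample a multiple of $\exp(-j4\pi(f_c+d_nB)(r+vnT_r)/c_0)$, where $c_0$ is the speed of light. As in the theoretical part of \cite{Huang2018}, we neglect the product $d_nBvnT_r$ and assume that ranges and velocities lie on the Nyquist grid. We call this the narrowband on-grid model.

\subsection{Signal Model in Matrix Form}
The samples from one coarse range bin are $\bm y=\bm\Phi\bm x+\bm w$. Here $\bm x\in\mathbb C^{MN}$ holds the scattering coefficients, $\bm w$ is noise, and
\begin{equation}\label{equ:phi}
[\bm\Phi]_{n,l+mN}=e^{j2\pi md_n+j2\pi ln/N},\qquad 0\le m<M,\quad 0\le l,n<N.
\end{equation}
Put $\bm A:=\bm\Phi/\sqrt N$, and let $\bm a_n(t)^H$ be the $n$-th row of $\bm A$ when $d_n=t$. Orthogonality of the exponentials gives
\begin{equation}\label{equ:iso}
\bm A\bm A^H=M\bm I,\qquad \E[\bm A^H\bm A]=\sum_n\int\bm a_n\bm a_n^H\,d\mu=\bm I.
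\end{equation}
For every $\bm x$, the function $\bm a_n(t)^H\bm x$ is a polynomial of degree less than $M$ in $e^{j2\pi t}$. By the Cauchy--Schwarz inequality and Parseval's identity, every function $f(t)=\bm a_n(t)^H\bm Y\bm a_n(t)$ with $\bm Y\succeq\bm 0$ therefore satisfies
\begin{equation}\label{equ:flat}
0\le f(t)\le M\int f\,d\mu\qquad\text{for all }t.
\end{equation}

\subsection{Discussion on the Signal Model}
Radar scenes are seldom spread uniformly over the grid. The scatterers of a rigid body share a Doppler bin, clutter fills adjacent bins, and rotating parts produce equally spaced Doppler lines. We therefore let the support $\cS$ of $\bm x$ be any deterministic set, and write $K:=|\cS|$.

In contrast, each coefficient contains the factor $e^{-j4\pi f_cr/c_0}$, which makes a full turn when the range changes by half a wavelength. It is natural to treat this factor as random. We say that $\bm s\in\mathbb C^{MN}$ is a \emph{random phase vector on $\cS$} if it vanishes outside $\cS$ and its entries in $\cS$ have modulus one and mean zero, and are independent of each other and of the codes. Uniform phases and random signs are examples.

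\section{Review of Compressed Sensing}\label{sec:CS}
Given a noise level $\eta\ge0$, basis pursuit solves
\begin{equation}\label{equ:P1}
\min_{\bm z}\|\bm z\|_1\quad\text{s.t.}\quad\|\bm y-\bm\Phi\bm z\|_2\le\eta.\tag{$P_1$}
\end{equation}
The standard way to prove that it succeeds is to find a dual certificate \cite{Fuchs2004,Candes2006}. This is a vector in the range of $\bm\Phi^H$ that equals the phase vector on $\cS$ and has entries of modulus less than one elsewhere. Accordingly, we define
\begin{equation}\label{equ:seminorm}
\|\bm r\|_*:=\min\left\{\|\bm q\|_\infty:\ \bm q_{\cS}=\bm 0,\ \ \bm r-\bm q\in{\rm range}(\bm\Phi^H)\right\}.
\end{equation}
If $\bm\Phi_{\cS}$ has full column rank, this is a finite seminorm, and a certificate for $\bm s$ exists exactly when $\|\bm s\|_*<1$.

Besides Hoeffding's inequality, we use the following published results.
\begin{Thm}\label{thm:tools}
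\leavevmode
\begin{enumerate}[(i)]
\item {\rm\cite[Cor.~1.5]{Marcus2015}} If $\sum_n\bm u_n\bm u_n^H=\bm I$ and $\|\bm u_n\|_2^2\le\delta$ for all $n$, then the indices have a partition $\cI_1\cup\cI_2$ with $\|\sum_{n\in\cI_i}\bm u_n\bm u_n^H\|\le(1/\sqrt2+\sqrt\delta)^2$ for $i=1,2$.
\item {\rm\cite[Lemmas 3.4 and 5.8]{Tropp2012}} If $\bm X_n$ are independent random matrices with $\bm 0\preceq\bm X_n\preceq\bm I$, then $\E\tr\exp(-\sum_n\bm X_n)\le\tr\exp(-(1-e^{-1})\sum_n\E\bm X_n)$.
\item {\rm\cite[Prop.~2.1.1]{Talagrand1995}} In a product of $N$ probability spaces, the Hamming distance to an event $\mathcal E$ is at least $k$ with probability at most $e^{-k^2/N}/\mathbb P(\mathcal E)$.
\item {\rm\cite{Talagrand1995}, \cite[Thm.~2.1.13]{Tao2012}} If $\bm s$ has independent complex entries of modulus at most one, and $f$ is convex and $1$-Lipschitz, then $\mathbb P(f(\bm s)>\E f(\bm s)+t)\le Ce^{-ct^2}$ for $t>0$.
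\end{enumerate}
\end{Thm}

\section{Sensing Matrix Properties and Recovery Guarantees}\label{sec:FAR}
We first bound the number of small eigenvalues of the Gram matrix of $\cS$. We then use this bound to prove recovery, and finally show the limits of recovery. Throughout,
\begin{equation}
L_0:=\log(2M)\left(M+\frac{\log N}{\log M^{\star}}\right).
\end{equation}

\subsection{Small Eigenvalues}
The usual constructions of certificates start by showing that $\bm A_{\cS}^H\bm A_{\cS}$ is close to the identity. At linear sparsity this is false for some supports, because a few groups of pulses happen to use almost the same carrier; see the proof of Theorem \ref{thm:converse}. The next theorem provides a substitute. Let $\bm b_n(t):=[\bm a_n(t)]_{\cS}$, and for a set $\cI$ of pulses let
\begin{equation}
\bm G_{\cI}:=\sum_{n\in\cI}\bm b_n(d_n)\bm b_n(d_n)^H.
\end{equation}

\begin{Thm}\label{thm:moments}
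For every integer $p\ge2$ there is a constant $C_p$ with the following property. Let $L\ge C_pL_0$ and $1\le|\cS|\le N/L$. If $\cI$ is a deterministic set of pulses with $\E\bm G_{\cI}\succeq\bm I/3$, then
\begin{equation}
\E\tr\left(\bm G_{\cI}+\bm I/N\right)^{-p}\le NL^p.
\end{equation}
In particular, for every $\lambda\ge1/N$,
\begin{equation}\label{equ:count}
\E\,\#\{\text{eigenvalues of }\bm G_{\cI}\text{ below }\lambda\}\le N(2L\lambda)^p.
\end{equation}
\end{Thm}
\begin{proof}
See Appendix \ref{app:moments}.
\end{proof}

By (\ref{equ:iso}), the set of all pulses satisfies the hypothesis. Known lower bounds for Gram matrices with linearly many rows assume moment or small ball conditions on the one-dimensional marginals \cite{Srivastava2013,Koltchinskii2015}. These fail here, since the echo of a scene on $\cS$ can be confined to about $N/K$ pulses. Our proof instead gives the pulses auxiliary random weights. The weights adapt to badly observed directions, yet the weights of the other pulses reveal little about any single code.

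\subsection{Recovery by Basis Pursuit}
The next lemma says that Gaussian values on $\cS$ typically have a certificate.

\begin{lemma}\label{lem:gauss}
There are an absolute constant $c>0$ and numbers $N_0(M)$ such that the following holds. If $N\ge N_0(M)$ and $1\le|\cS|\le cN/L_0$, then with probability at least $1-N^{-c}$ over the codes, $\bm\Phi_{\cS}$ has full column rank and
\begin{equation}\label{equ:gauss}
\E_{\bm g}\|\bm P_{\cS}\bm g\|_*\le\frac18,\qquad\qquad \|\bm r\|_*\le2N^{-1/40}\|\bm r\|_2\quad\text{for all }\bm r.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

We can now prove the main result.

\begin{Thm}\label{thm:main}
There are an absolute constant $c>0$ and numbers $N_0(M)$ such that the following holds for the matrix (\ref{equ:phi}), for all $2\le M\le M^{\star}\le\infty$ and $N\ge N_0(M)$. Let $\cS$ be any fixed nonempty support with
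\begin{equation}
|\cS|\le\frac{cN}{\log(2M)\,(M+\log N/\log M^{\star})},
\end{equation}
and let $\bm s$ be a random phase vector on $\cS$. With probability at least $1-N^{-c}$ over the codes, the following event has probability at least $1-e^{-N^c}$ over $\bm s$.

For every $\bm x$ with support $\cS$ and phase vector $\bm s$, every $\eta\ge0$ and every $\|\bm w\|_2\le\eta$, each solution $\hat{\bm x}$ of (\ref{equ:P1}) satisfies
\begin{equation}\label{equ:noise}
\|\hat{\bm x}_{\cS^c}\|_1\le4\eta,\qquad\|\hat{\bm x}-\bm x\|_2\le14N^{-1/40}\eta.
\end{equation}
In particular, $\bm x$ is the unique solution when $\eta=0$.
\end{Thm}
\begin{proof}
Fix codes for which (\ref{equ:gauss}) holds. Let $\varepsilon_k$ be the sign of ${\rm Re}[\bm g]_k$, so that $\E([\bm g]_k\mid\varepsilon_k)=\varepsilon_k/\sqrt\pi$. Symmetrization, Jensen's inequality and circular symmetry give
\begin{equation}
\E\|\bm s\|_*\le2\E\|(\varepsilon_k[\bm s]_k)_k\|_*\le2\sqrt\pi\,\E\|\bm P_{\cS}\bm g\|_*<0.45.
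\end{equation}
The seminorm is convex and $2N^{-1/40}$-Lipschitz. By Theorem \ref{thm:tools}(iv), $\|\bm s\|_*\le1/2$ except with probability $C\exp(-cN^{1/20})$. When $\|\bm s\|_*\le1/2$, there is $\bm u=\bm\Phi^H\bm v$ with $\bm u_{\cS}=\bm s_{\cS}$ and $\|\bm u_{\cS^c}\|_\infty\le1/2$. By (\ref{equ:iso}), $\|\bm v\|_2=\|\bm u\|_2/\sqrt{MN}\le1$.

Put $\bm h:=\hat{\bm x}-\bm x$, so that $\|\bm\Phi\bm h\|_2\le2\eta$. Then
\begin{equation}
0\ge\|\hat{\bm x}\|_1-\|\bm x\|_1\ge{\rm Re}(\bm s^H\bm h)+\|\bm h_{\cS^c}\|_1\ge{\rm Re}(\bm v^H\bm\Phi\bm h)+\tfrac12\|\bm h_{\cS^c}\|_1,
\end{equation}
which gives $\|\bm h_{\cS^c}\|_1\le4\eta$. Next, by (\ref{equ:gauss}) we may write $\bm h=\bm q+\bm\Phi^H\bm v'$ with $\bm q_{\cS}=\bm 0$ and $\|\bm q\|_\infty\le2N^{-1/40}\|\bm h\|_2$. Here $\|\bm v'\|_2=\|\bm h-\bm q\|_2/\sqrt{MN}\le3N^{-1/40}\|\bm h\|_2$. Therefore
\begin{equation}
\|\bm h\|_2^2\le\|\bm q\|_\infty\|\bm h_{\cS^c}\|_1+\|\bm v'\|_2\|\bm\Phi\bm h\|_2\le14N^{-1/40}\eta\|\bm h\|_2,
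\end{equation}
which is the second bound.
\end{proof}

For continuous codes, or for $M^{\star}\ge N^{1/M}$, the theorem allows $cN/(M\log M)$ scatterers. For fixed $M$ this is the same order as the $\ell_0$ bound of \cite{Huang2018}. The first inequality in (\ref{equ:noise}) controls the sidelobe pedestal. For white noise of variance $\sigma^2$ one takes $\eta\approx\sigma\sqrt N$. The mean estimated magnitude in the empty cells is then $O(\sigma/(M\sqrt N))$, however strong the scatterers are. The second inequality is not claimed to be sharp.

\subsection{Limits of Recovery}
The following examples adapt the Dirac comb argument of \cite{Candes2006,Bandeira2018} to FAR.

\begin{Thm}\label{thm:converse}
Let $N$ be a sufficiently large power of two.
\begin{enumerate}[(i)]
\item If $M^{\star}\le\sqrt N$, there is a fixed support with $|\cS|\le8N\log M^{\star}/\log N$ such that the columns of $\bm\Phi_{\cS}$ are dependent with probability at least $1-e^{-N^{1/3}}$.
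\item If $M^{\star}=\infty$, there is a fixed support with $|\cS|\le12N\log\log N/\log N$ such that, with the same probability, noiseless basis pursuit fails for some $\bm x$ supported in $\cS$. This $\bm x$ depends on the codes.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $k\le\log N$ be a power of two. Let $\cS$ consist of the cells with $m\in\{0,1\}$ and $l$ divisible by $k$, so that $|\cS|=2N/k$. Divide the pulses into the $N/k$ residue classes modulo $N/k$, each of size $k$. For a class $\mathcal W$, define $\bm h_0,\bm h_1\in\mathbb C^N$ by
\begin{equation}
\sum_l[\bm h_0]_le^{j2\pi ln/N}=e^{j2\pi d_n}1_{\mathcal W}(n),\qquad\sum_l[\bm h_1]_le^{j2\pi ln/N}=-1_{\mathcal W}(n).
\end{equation}
Place them in the HRR bins $0$ and $1$ of an otherwise zero vector $\bm h$. Then $\bm\Phi\bm h=\bm 0$. By Fourier inversion, $\bm h_1$ is supported on the multiples of $k$ and $\|\bm h_1\|_1=1$. Fourier inversion also gives
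\begin{equation}\label{equ:comb}
\|\bm h_{\cS^c}\|_1\le\|\bm h_0+\bm h_1\|_1\le\sum_{n\in\mathcal W}|e^{j2\pi d_n}-1|.
\end{equation}

For (i), take the largest power of two $k\le\log N/(2\log M^{\star})$, and call a class bad if all its codes are zero. For (ii), take the largest power of two $k\le\log N/(3\log\log N)$, and call a class bad if all its codes are below $1/(8k)$. In both cases the classes are bad independently, each with probability at least $N^{-1/2}$. A bad class thus exists except with probability $e^{-\sqrt N/k}\le e^{-N^{1/3}}$.

In case (i), a bad class gives a nonzero null vector supported in $\cS$. In case (ii), (\ref{equ:comb}) gives $\|\bm h_{\cS^c}\|_1\le\pi/4<\|\bm h_{\cS}\|_1$. Then $\bm x=\bm P_{\cS}\bm h$ is not recovered, because $\bm x-\bm h$ has the same samples and a smaller $\ell_1$ norm.
\end{proof}

Part (ii) shows that Theorem \ref{thm:main} cannot hold simultaneously for all scenes. It therefore cannot be deduced from a uniform guarantee based on coherence or restricted isometry. Part (i) shows that its dependence on $M^{\star}$ is right.

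\begin{corollary}\label{cor:order}
Let $K_{\max}$ be the largest $K$ such that, on every fixed support of size at most $K$, noiseless basis pursuit recovers a scene with unit magnitudes and independent uniform phases with probability at least $1/2$. If $N$ is a power of two and is sufficiently large in terms of $M$, then for all $M\le M^{\star}\le\infty$,
\begin{equation}
\frac{c}{M\log M}\ \le\ \frac{K_{\max}}{N\min\{1,\log M^{\star}/\log N\}}\ \le\ 8.
\end{equation}
\end{corollary}
\begin{proof}
The lower bound follows from Theorem \ref{thm:main}. If a nonzero null vector $\bm h$ is supported in $\cS$, then $\bm s^H\bm h\ne0$ almost surely, and adding a suitable small multiple of $\bm h$ decreases the $\ell_1$ norm. Hence $K_{\max}\le N$ for every $N$, which gives the upper bound for $M^{\star}>\sqrt N$. Theorem \ref{thm:converse}(i) gives it in the remaining case.
\end{proof}

The closest earlier results are those of {\it Chen et al.} For randomly sampled rows of a unitary matrix with uniformly small entries, \cite{Chen2026a} proves recovery at linear sparsity with arbitrary coefficients on a uniformly random support. The work \cite{Chen2026b} obtains the exact Gaussian phase transition when both the support and the phases are random. Its examples include unions of randomly masked Fourier bases, which are close relatives of (\ref{equ:phi}). Theorem \ref{thm:main} gives no sharp constant, but it holds for each support. This includes the periodic supports, on which linear sparsity is impossible with a bounded number of carriers.

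\section{Conclusion}\label{sec:con}
We studied basis pursuit for narrowband on-grid FAR, with random-phase scatterers on an arbitrary fixed support. For a fixed number of HRR bins and large $N$, it recovers on the order of $N\min\{1,\log M^{\star}/\log N\}$ scatterers. This order is optimal for continuous codes, and for every number of carriers when $N$ is a power of two. We have not determined whether the factor $M\log M$ can be reduced to $\log M$, as for Gaussian matrices. Nor have we treated deterministic phases chosen before the codes are drawn.

\appendices
\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}
The proof has two parts. We first introduce random weights and show that each code stays well spread when the other codes and weights are known. We then derive an inequality that bounds a negative moment by a small multiple of itself. Several ideas are borrowed from other settings: down-weighting rows of large leverage \cite{Cohen2015}, sampling from a Gibbs law to limit the dependence on one input \cite{McSherry2007}, and decoupling by small fractional moments \cite{Aizenman1993}.

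Set
\begin{equation}
\gamma:=\left(4M+\frac{\log N}{\log M^{\star}}\right)^{-1},\qquad\theta:=\frac{\gamma}{\log(4M^2)}.
\end{equation}
Then $\theta\le1/2$ and $1/\theta\le8L_0$. Note that $\|\bm b_n(t)\|_2^2=K/N\le1/L$. We take $C_p\ge2$, so that $1+K\le N$. For a function $\kappa$ we write $\hat\kappa:=\max_{t\in[0,1]}\kappa(t)$.

\subsection{Random weights}
\begin{lemma}\label{lem:poly}
Let $\kappa(t)=\bm b_n(t)^H\bm Y\bm b_n(t)$ with $\bm 0\preceq\bm Y\preceq N\bm I$. If $f$ satisfies (\ref{equ:flat}), then
\begin{equation}
\int f\,(1+\kappa)^{-\theta}d\mu\le e\,(1+\hat\kappa)^{-\theta}\int f\,d\mu.
\end{equation}
\end{lemma}
\begin{proof}
Put $U:=(1+\hat\kappa)/(1+\kappa)$, so that $1\le U\le N$. We may assume that $\kappa$ is not constant and that $f\ne0$. By the Fej\'er--Riesz theorem, $1+\kappa(t)$ is a constant times a product of fewer than $M$ factors $|e^{j2\pi t}-\zeta_k|^2$. Write $\zeta_k=|\zeta_k|e^{j2\pi t_k}$. Such a factor lies between $(1+|\zeta_k|)^2\sin^2\pi(t-t_k)$ and $(1+|\zeta_k|)^2$. Since $2M\gamma\le1/2$ and $N^\gamma\le M^{\star}$,
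\begin{equation}
U(t)^\gamma\le\sum_k\min\left\{M^{\star},\,|\sin\pi(t-t_k)|^{-1/2}\right\}.
\end{equation}
We have $\sin\pi u\ge2u$ on $[0,1/2]$ and $\int_0^{1/2}(2u)^{-1/2}du=1$. For continuous codes, each term thus has integral at most $2$. For discrete codes, consider each side of $t_k$ on the circle. The nearest grid point contributes at most $1$, and by monotonicity the remaining points together contribute at most $1$. In both cases $\int U^\gamma d\mu\le4M$.

The probability measure proportional to $f\,d\mu$ has density at most $M$ with respect to $\mu$. By Jensen's inequality, the mean of $U^\theta$ under it is at most $(4M^2)^{\theta/\gamma}=e$.
\end{proof}

For weights $\bm\omega\in(0,1]^{\cI}$ define
\begin{equation}
\bm H:=\Big(\bm I/N+\sum_{n\in\cI}\omega_n\bm b_n(d_n)\bm b_n(d_n)^H\Big)^{-1}.
\end{equation}
Given the codes $\bm d$, draw $\bm\omega$ with density
\begin{equation}\label{equ:gibbs}
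\frac{\det\bm H}{Z(\bm d)}\prod_{n\in\cI}\theta\omega_n^{\theta-1},
\end{equation}
where $Z(\bm d)$ is the normalizing constant. The law of the codes is unchanged. Since $(\bm G_{\cI}+\bm I/N)^{-1}\preceq\bm H\preceq N\bm I$, it suffices to bound the finite quantity $\E\tr\bm H^p$.

Fix $n\in\cI$. Let $\bm H_n$ be defined like $\bm H$ with the $n$-th term omitted, and put $\kappa(t):=\bm b_n(t)^H\bm H_n\bm b_n(t)$. Let $\E_n$ denote expectation conditional on all $(d_i,\omega_i)$ with $i\ne n$.

\begin{lemma}\label{lem:cond}
The conditional law of $(d_n,\omega_n)$ has the form
\begin{equation}\label{equ:cond}
\nu(t)\,(1+\kappa(t))^\theta\,\frac{\theta\omega^{\theta-1}}{1+\omega\kappa(t)}\,d\omega\,d\mu(t),
\end{equation}
where $\int\nu\,d\mu\le2$, and $\int f\,d\mu\le60\int f\nu\,d\mu$ for every $f$ satisfying (\ref{equ:flat}).
\end{lemma}
\begin{proof}
For $x\ge0$ let $\psi(x):=\int_0^1\theta\omega^{\theta-1}(1+\omega x)^{-1}d\omega$. Then
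\begin{equation}\label{equ:psi}
\tfrac12(1+x)^{-\theta}\le\psi(x)\le2(1+x)^{-\theta}.
\end{equation}
For the lower bound, restrict the integral to $\omega\le1/(1+x)$. For the upper bound, use
\begin{equation}\label{equ:max}
1+\omega x\ge\max\{1,\omega(1+x)\},\qquad0<\omega\le1,
\end{equation}
which gives $\psi(x)\le(1+x)^{-\theta}/(1-\theta)$.

Write $Z(t)$ for $Z(\bm d)$ with $d_n=t$. Since $\det\bm H=\det\bm H_n/(1+\omega_n\kappa(d_n))$, the conditional law is (\ref{equ:cond}) with
\begin{equation}
\nu(t)=\frac{(1+\kappa(t))^{-\theta}}{\mathcal N Z(t)},\qquad\mathcal N:=\int\frac{\psi(\kappa)}{Z}\,d\mu.
\end{equation}
Its total mass is one, so (\ref{equ:psi}) gives $\int\nu\,d\mu\le2$.

Integrating first over $\omega_n$ in the definition of $Z$ shows that $Z(t)=\int\psi(\kappa'(t))\,d\rho(\bm\omega')$. Here $\bm\omega'$ ranges over the weights of the other pulses, $\kappa'$ is the function $\kappa$ computed with these weights, and $\rho$ is a positive measure that does not depend on $t$. Put $Z_*:=\int(1+\hat\kappa')^{-\theta}d\rho$. From (\ref{equ:psi}) and Lemma \ref{lem:poly},
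\begin{equation}
Z\ge\frac{Z_*}2,\qquad\int fZ\,d\mu\le2eZ_*\int f\,d\mu,\qquad\mathcal N\le\frac{4e}{Z_*}(1+\hat\kappa)^{-\theta}.
\end{equation}
For $f\ne0$, the Cauchy--Schwarz inequality now yields
\begin{equation}
\int f\nu\,d\mu\ge\frac{Z_*}{4e}\int\frac fZ\,d\mu\ge\frac{Z_*}{4e}\cdot\frac{(\int f\,d\mu)^2}{\int fZ\,d\mu}\ge\frac1{8e^2}\int f\,d\mu,
\end{equation}
and $8e^2<60$.
\end{proof}

\subsection{The moment inequality}
Keep $n$ fixed, abbreviate $\bm b:=\bm b_n(d_n)$, and define
\begin{equation}
\beta_k(t):=\bm b_n(t)^H\bm H_n^k\bm b_n(t),\qquad J_n:=\theta\int\frac{\beta_{p+1}}{1+\kappa}\,\nu\,d\mu,\qquad\Delta_n:=\tr\bm H_n^p-\tr\bm H^p.
\end{equation}
We bound $\sum_n\E J_n$ from above and from below in terms of $\E\tr\bm H^p$.

For the upper bound, regard $m_k:=\bm b^H\bm H^k\bm b$ as a function of $\omega_n$. Moment sequences are log-convex, so
\begin{equation}
\frac{\partial m_{p+1}}{\partial\omega_n}=-\sum_{i=1}^{p+1}m_im_{p+2-i}\ge-(p+1)m_1m_{p+1},\qquad m_1=\frac{\kappa(d_n)}{1+\omega_n\kappa(d_n)}.
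\end{equation}
Hence $m_{p+1}\ge(1+\omega_n\kappa(d_n))^{-p-1}\beta_{p+1}(d_n)$. Integrate $\omega_nm_{p+1}$ against (\ref{equ:cond}) over the range $\omega\le1/((p+2)(1+\kappa))$, where $(1+\omega\kappa)^{p+2}\le e$. This gives
\begin{equation}
\E_n[\omega_n\bm b^H\bm H^{p+1}\bm b]\ge\frac{J_n}{e(1+\theta)(p+2)^{1+\theta}}\ge\frac{J_n}{5(p+2)^2}.
\end{equation}
The sum over $n$ of the terms $\omega_n\bm b^H\bm H^{p+1}\bm b$ is at most $\tr(\bm H^{p+1}\bm H^{-1})$. Therefore
\begin{equation}\label{equ:J}
\sum_{n\in\cI}\E J_n\le5(p+2)^2\,\E\tr\bm H^p.
\end{equation}

For the lower bound, put $\bm\Sigma_n:=\int\bm b_n\bm b_n^Hd\mu$, so that $\|\bm\Sigma_n\|\le1/L$. Since $\beta_0\le1/L$ and $\kappa=\beta_1$, log-convexity gives $\kappa\beta_p\le\beta_{p+1}/L$. The scalar inequality $x^p\le x^{p+1}/L+L^p$ gives $\beta_p\le\beta_{p+1}/L+L^{p-1}$. Adding the two and dividing by $1+\kappa$, we find
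\begin{equation}
\beta_p\le\frac2L\cdot\frac{\beta_{p+1}}{1+\kappa}+L^{p-1}.
\end{equation}
Lemma \ref{lem:cond} with $f=\beta_p$ now shows that
\begin{equation}\label{equ:cavity}
\tr(\bm H_n^p\bm\Sigma_n)=\int\beta_p\,d\mu\le\frac{120J_n}{\theta L}+120L^{p-1}.
\end{equation}

It remains to replace $\bm H_n$ by $\bm H$. We have $\bm H\preceq\bm H_n$ and $p/2\ge1$. Jensen's inequality in an eigenbasis of $\bm H$ gives $\tr(\bm H^{p/2}\bm H_n^{p/2})\ge\tr\bm H^p$. Hence $\|\bm H_n^{p/2}-\bm H^{p/2}\|_F^2\le\Delta_n$, and
\begin{equation}\label{equ:replace}
\tr(\bm H^p\bm\Sigma_n)=\|\bm H^{p/2}\bm\Sigma_n^{1/2}\|_F^2\le2\tr(\bm H_n^p\bm\Sigma_n)+2\Delta_n/L.
\end{equation}
By convexity of $\bm X\mapsto\tr\bm X^p$ and the Sherman--Morrison formula,
\begin{equation}
\Delta_n\le p\tr\left(\bm H_n^{p-1}(\bm H_n-\bm H)\right)=\frac{p\,\omega_n\beta_{p+1}(d_n)}{1+\omega_n\kappa(d_n)}.
\end{equation}
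By (\ref{equ:max}), $\int_0^1\omega^\theta(1+\omega\kappa)^{-2}d\omega\le3(1+\kappa)^{-1-\theta}$. Thus $\E_n\Delta_n\le3pJ_n$.

Now sum (\ref{equ:replace}) over $n\in\cI$, and use $\sum_n\bm\Sigma_n\succeq\bm I/3$, (\ref{equ:cavity}) and (\ref{equ:J}). The result is
\begin{equation}
\frac13\E\tr\bm H^p\le\frac{5(p+2)^2(240/\theta+6p)}{L}\,\E\tr\bm H^p+240NL^{p-1}.
\end{equation}
If $C_p$ is large enough, the coefficient on the right is at most $1/6$ and $L\ge1440$. Then $\E\tr\bm H^p\le NL^p$. Finally, each eigenvalue of $\bm G_{\cI}$ below $\lambda$ contributes at least $(2\lambda)^{-p}$ to $\tr(\bm G_{\cI}+\bm I/N)^{-p}$, which proves (\ref{equ:count}).\hfill$\square$

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
We first write the identity, modulo the range of $\bm A^H$, as the sum of a matrix with small entries and a matrix of small rank. We then use such decompositions at all scales to bound Gaussian means of the seminorm.

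Let $L:=C_1L_0$, where $C_1$ is a large absolute constant, and assume $|\cS|\le N/L$. In particular $L\ge C_1M$, and Theorem \ref{thm:moments} applies with $p=4800$. Put
\begin{equation}
\epsilon_0:=\lfloor NL^{-4800}\rfloor/N.
\end{equation}
For fixed $M$ we have $L=O(\log N)$, uniformly in $M^{\star}$. We may therefore take $N_0(M)$ so large that $\epsilon_0\ge L^{-4800}/2\ge N^{-1/8}$. Matrices indexed by $\cS$ are extended by zeros to $\mathbb C^{MN}$ when needed.

\subsection{Two decompositions}
The following observation raises a probability of $1/2$ to nearly one.

\begin{lemma}\label{lem:transfer}
Let $\bm X$ be a deterministic matrix. Suppose that, for every code sequence in an event $\mathcal E$ of probability at least $1/2$, we are given a decomposition $\bm X=\bm A^H\bm B+\bm F+\bm R$. Then with probability at least $1-2e^{-\sqrt N/4}$, one of these triples $(\bm B,\bm F,\bm R)$ satisfies $\bm X=\bm A^H\bm B+\bm F+\bm R'$, where
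\begin{equation}
\rank\bm R'\le\rank\bm R+N^{3/4}/2,\qquad\|\bm R'\|\le\|\bm R\|+2\sqrt M\|\bm B\|.
\end{equation}
\end{lemma}
\begin{proof}
By Theorem \ref{thm:tools}(iii), with the stated probability the codes differ in at most $N^{3/4}/2$ places from some sequence in $\mathcal E$. Let $\tilde{\bm A}$ be the matrix of that sequence. Take its triple and put $\bm R':=\bm R+(\tilde{\bm A}-\bm A)^H\bm B$.
\end{proof}

In the next lemma, each half of the pulses corrects on $\cS$ the fluctuations of the other half. This is analogous to cross-fitting in statistics \cite{Chernozhukov2018}.

\begin{lemma}\label{lem:scale}
Let $1/N\le\epsilon\le\epsilon_0$ and $\Lambda:=\epsilon^{-1/400}$. With probability at least $1-N^{-1/2000}$, there is a decomposition $\bm I=\bm A^H\bm B+\bm F+\bm R$ with
\begin{equation}
\bm P_{\cS}\bm F=\bm 0,\qquad\|\bm F\|,\|\bm R\|\le\Lambda,\qquad\sum_{i,k}|[\bm F]_{i,k}|^6\le\frac{\Lambda^6}N,\qquad\rank\bm R\le\epsilon^2N.
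\end{equation}
\end{lemma}
\begin{proof}
Put $\lambda:=\epsilon^{1/800}$, so that $1/N\le\lambda\le L^{-6}$ and $\Lambda=\lambda^{-2}$.

Let $\bm u_n$ have the entries $e^{-j2\pi ln/N}/\sqrt N$, where $l$ runs over the Doppler indices that occur in $\cS$. Then $\sum_n\bm u_n\bm u_n^H=\bm I$ and $\|\bm u_n\|_2^2\le1/100$. Theorem \ref{thm:tools}(i) gives a deterministic partition $\cI_1\cup\cI_2$ for which both partial sums are at most $2\bm I/3$, and hence at least $\bm I/3$. The matrix $\int\bm b_n\bm b_n^Hd\mu$ is the principal sub-matrix of $\bm I_M\otimes\bm u_n\bm u_n^H$ indexed by $\cS$. Thus $\E\bm G_{\cI_i}\succeq\bm I/3$ for $i=1,2$.

Let $\bm A_i$ be $\bm A$ with the rows outside $\cI_i$ set to zero. Let $\bm\Pi_i$ be the projection in $\mathbb C^{\cS}$ onto the eigenvectors of $\bm G_{\cI_i}$ with eigenvalues below $\lambda$. Let $\bm G_i^+$ vanish on these eigenvectors and invert $\bm G_{\cI_i}$ on the others. Define
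\begin{equation}
\bm T_i:=\bm I-\bm\Pi_i-\bm A^H\bm A_i\bm G_i^+,\qquad\bm D_i:=\E[\bm A_i^H\bm A_i]-\bm A_i^H\bm A_i.
\end{equation}
Then $\bm P_{\cS}\bm T_i=\bm 0$, $\|\bm A_i\bm G_i^+\|\le\lambda^{-1/2}$ and $\|\bm T_i\|\le1+\sqrt{M/\lambda}\le1/\lambda$. Also $\|\bm D_i\|\le M$ and $\bm D_1+\bm D_2=\bm I-\bm A^H\bm A$. Consequently $\bm I=\bm A^H\bm B+\bm F+\bm R$, with
\begin{equation}
\begin{split}
\bm B&:=\bm A+\bm A_2\bm G_2^+\bm D_1+\bm A_1\bm G_1^+\bm D_2,\\
\bm F&:=\bm T_2\bm D_1+\bm T_1\bm D_2,\qquad\bm R:=\bm\Pi_2\bm D_1+\bm\Pi_1\bm D_2.
\end{split}
\end{equation}
Here $\bm P_{\cS}\bm F=\bm 0$, $\|\bm F\|\le2M/\lambda\le\Lambda$, $\|\bm R\|\le2M$ and $\|\bm B\|\le1/\lambda$. By (\ref{equ:count}),
\begin{equation}
\E\rank\bm R\le2N(2L\lambda)^{4800}\le N\lambda^{2400}=\epsilon^3N.
\end{equation}

Condition on the codes in $\cI_2$, and let $\bm z^H$ be a row of $\bm T_2$. The $k$-th entry of $\bm z^H\bm D_1$ is $\sum_{n\in\cI_1}(\E\xi_n-\xi_n)$, where the variables $\xi_n:=\bm z^H\bm a_n(d_n)\overline{[\bm a_n(d_n)]_k}$ are independent. By (\ref{equ:flat}) and (\ref{equ:iso}),
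\begin{equation}
\sum_n\sup|\xi_n|^2\le\frac MN\|\bm z\|_2^2\le\frac M{\lambda^2N}.
\end{equation}
Hoeffding's inequality bounds the sixth moment of this entry by $CM^3\lambda^{-6}N^{-3}$. The same holds for the entries of $\bm T_1\bm D_2$. Summing over all $M^2N^2$ positions,
\begin{equation}
\E\sum_{i,k}|[\bm F]_{i,k}|^6\le CM^5\lambda^{-6}/N\le\lambda^{-7}/N.
\end{equation}

By Markov's inequality, the required sixth-power bound and the bound $\rank\bm R\le\epsilon^2N/2$ both hold except with probability $\lambda^5+2\epsilon\le3\epsilon^{1/160}$. If $\epsilon\le N^{-1/8}$, this proves the lemma. If $\epsilon>N^{-1/8}$, the failure probability is still at most $1/2$, and we apply Lemma \ref{lem:transfer}. The rank increases by at most $N^{3/4}/2\le\epsilon^2N/2$, and the new norm is at most $2M+2\sqrt M/\lambda\le\Lambda$.
\end{proof}

A simpler decomposition handles the coarsest scale.

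\begin{lemma}\label{lem:first}
With probability at least $1-2e^{-\sqrt N/4}$, there is a decomposition $\bm P_{\cS}=\bm A^H\bm B+\bm F+\bm R$ with $\bm P_{\cS}\bm F=\bm 0$, $\|\bm F\|,\|\bm R\|\le L$, and
\begin{equation}\label{equ:first}
\rank\bm R\le\epsilon_0N,\qquad\E_{\bm g}\#\{i:|[\bm F\bm g]_i|>1/10\}\le\epsilon_0N.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bm G:=\bm A_{\cS}^H\bm A_{\cS}$. Let $\bm R$ project onto its eigenvectors with eigenvalues below $1/2$. Let $\bm G^+$ vanish on these and invert $\bm G$ on the others. Put $\bm B:=\bm A\bm G^+$ and $\bm F:=-\bm P_{\cS^c}\bm A^H\bm B$. This is a decomposition of $\bm P_{\cS}$ with $\|\bm B\|\le\sqrt2$ and $\|\bm F\|\le\sqrt{2M}$. By Theorem \ref{thm:tools}(ii),
\begin{equation}
\E\rank\bm R\le e^{L/2}\,\E\tr e^{-L\bm G}\le Ne^{-L/8}.
\end{equation}

Let $\sigma_i$ be the norm of row $i$ of $\bm F$. For $i\notin\cS$ we have $\sigma_i^2\le4\sum_{k\in\cS}|[\bm A^H\bm A]_{i,k}|^2$. Each entry in this sum has mean zero and is a sum of $N$ independent terms of modulus $1/N$. With $q:=5000$, the inequalities of Hoeffding and Minkowski give $\E\sigma_i^{2q}\le CL^{-q}$. Also $\mathbb P_{\bm g}(|[\bm F\bm g]_i|>1/10)\le q!\,(10\sigma_i)^{2q}$. The second quantity in (\ref{equ:first}) thus has mean at most $CMNL^{-5000}$.

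If $C_1$ is large, both means are at most $\epsilon_0N/8$. Both quantities are then at most $\epsilon_0N/2$ with probability at least $1/2$. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Gaussian means}
By (\ref{equ:count}) with $\lambda=1/N$, the matrix $\bm\Phi_{\cS}$ has full column rank except with probability $1/N$. Fix codes for which this holds, together with the conclusion of Lemma \ref{lem:first} and that of Lemma \ref{lem:scale} for every $\epsilon\in\{\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots\}$ with $\epsilon\ge1/N$. There are at most $1+\log_2N$ such scales, so these codes have probability at least $1-N^{-c}$. From now on only the Gaussian vectors are random.

For a real-linear map $\bm X$ of $\mathbb C^{MN}$, put $W(\bm X):=\E\|\bm X\bm g\|_*$. This functional is subadditive, it vanishes on matrices of the form $\bm A^H\bm B$, and
\begin{equation}\label{equ:ideal}
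W(\bm X\bm Y)\le\|\bm Y\|\,W(\bm X).
\end{equation}
Indeed, $\|\bm Y\|\bm g$ has the law of $\bm Y\bm g$ plus an independent centered Gaussian vector, so Jensen's inequality applies.

We will clip Gaussian vectors repeatedly. Iterated clipping is used for Kashin representations in \cite{Lyubarskii2010}, and for Gaussian vectors on random supports in \cite{Chen2026a}. The next proof uses the rotation argument of Maurey and Pisier \cite{Pisier1986}.

\begin{lemma}\label{lem:clip}
Let $\bm X$ be a matrix with $\bm P_{\cS}\bm X=\bm 0$. For $\tau>0$ let $\cV:=\{i:|[\bm X\bm g]_i|>\tau\}$. Then
\begin{equation}
W(\bm X)\le\tau+2\|\bm X\|\,\E_{\cV}W(\bm P_{\cV}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi$ be the soft threshold that replaces each entry $z$ by $z\max\{0,1-\tau/|z|\}$. The vector $\bm X\bm g-\chi(\bm X\bm g)$ vanishes on $\cS$ and has entries of modulus at most $\tau$. Its seminorm is therefore at most $\tau$.

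The map $\chi$ is odd and $1$-Lipschitz. With $\bm g_\phi:=\bm g\cos\phi+\bm g'\sin\phi$, we have almost surely
\begin{equation}
2\chi(\bm X\bm g)=-\int_0^\pi D\chi(\bm X\bm g_\phi)\,\bm X\,\partial_\phi\bm g_\phi\,d\phi.
\end{equation}
For each $\phi$, the pair $(\bm g_\phi,\partial_\phi\bm g_\phi)$ has the law of $(\bm g,\bm g')$. Hence $\E\|\chi(\bm X\bm g)\|_*\le\frac\pi2\E\|D\chi(\bm X\bm g)\bm X\bm g'\|_*$. Almost surely, the derivative $D\chi(\bm X\bm g)$ exists and is a real-linear contraction whose range is supported in $\cV$. Condition on $\bm g$ and apply (\ref{equ:ideal}).
\end{proof}

Put $\alpha:=1/40$. Let $\Gamma$ be the least number such that
\begin{equation}
W(\bm P)\le\Gamma\,(\rank\bm P/N)^\alpha
\end{equation}
for all orthogonal projections $\bm P$ of rank at most $\epsilon_0N$. It is finite because $W(\bm P)\le W(\bm I)<\infty$. A projection of any rank splits into pieces of rank $\epsilon_0N$ and one smaller piece. It therefore satisfies
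\begin{equation}\label{equ:allranks}
W(\bm P)\le\Gamma\varphi(\rank\bm P/N),\qquad\varphi(x):=x^\alpha+\epsilon_0^{\alpha-1}x.
\end{equation}
The function $\varphi$ is concave and increasing, and $\varphi(x)\le2x^\alpha$ for $x\le\epsilon_0$.

We claim that $\Gamma\le1$. Let $\bm P$ have rank $r$ with $1\le r\le\epsilon_0N$. Choose the scale $\epsilon$ with $\epsilon/2<r/N\le\epsilon$, take the decomposition of Lemma \ref{lem:scale}, and put $\tau:=\Lambda\epsilon^{1/20}$. Applying (\ref{equ:ideal}) to the projection onto the range of $\bm R$ gives $W(\bm R)\le\Lambda\Gamma\epsilon^{2\alpha}=\Gamma\tau$. For any projection $\bm P'$ we have $W(\bm P')\le W(\bm F\bm P')+W(\bm R)$. Two applications of this inequality and of Lemma \ref{lem:clip} give
\begin{equation}\label{equ:twice}
W(\bm P)\le(1+2\Lambda)(1+\Gamma)\tau+4\Lambda^2\,\E W(\bm P_{\cV'}),
\end{equation}
where
\begin{equation}
\cV:=\{i:|[\bm F\bm P\bm g]_i|>\tau\},\qquad\cV':=\{i:|[\bm F\bm P_{\cV}\bm g']_i|>\tau\}.
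\end{equation}

Since $|\cV|\le\epsilon^{-1/10}\|\bm P\bm g\|_2^2$ and $\E\|\bm P\bm g\|_2^4=r(r+1)$, we have $\E|\cV|^2\le2\epsilon^{9/5}N^2$. The Gaussian sixth moment and H\"older's inequality give
\begin{equation}
\E\big[|\cV'|\,\big|\,\cV\big]\le\frac6{\tau^6}\sum_i\Big(\sum_{k\in\cV}|[\bm F]_{i,k}|^2\Big)^3\le\frac{6|\cV|^2}{\tau^6}\sum_{i,k}|[\bm F]_{i,k}|^6\le\frac{6\epsilon^{-3/10}|\cV|^2}N.
\end{equation}
Thus $\E|\cV'|\le12\epsilon^{3/2}N\le\epsilon_0N$. Inserting this in (\ref{equ:twice}) by means of (\ref{equ:allranks}) and Jensen's inequality, we obtain
\begin{equation}
\begin{split}
W(\bm P)&\le3\Lambda^2(1+\Gamma)\epsilon^{1/20}+9\Lambda^2\Gamma\epsilon^{3/80}\\
&\le12(1+\Gamma)\,\epsilon^{\alpha+3/400}\le24L^{-36}(1+\Gamma)(r/N)^\alpha.
\end{split}
\end{equation}
Hence $\Gamma\le(1+\Gamma)/2$, which proves the claim.

For a unit vector $\bm r$ we have $W(\bm r\bm r^H)=\frac{\sqrt\pi}2\|\bm r\|_*$. The claim therefore gives $\|\bm r\|_*\le2N^{-1/40}$. Finally, Lemmas \ref{lem:first} and \ref{lem:clip} together with (\ref{equ:allranks}) give
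\begin{equation}
W(\bm P_{\cS})\le\frac1{10}+2L\varphi(\epsilon_0)+L\epsilon_0^\alpha\le\frac1{10}+5L^{-119}\le\frac18.
\end{equation}
Both inequalities in (\ref{equ:gauss}) are proved.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Axelsson2007} S. R. J. Axelsson, ``Analysis of random step frequency radar and comparison with experiments,'' \emph{IEEE Trans. Geosci. Remote Sens.}, vol. 45, no. 4, 2007.
\bibitem{Huang2018} T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, ``Analysis of frequency agile radar via compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 23, 2018; arXiv:1808.09124.
\bibitem{Wang2019} L. Wang, T. Huang, and Y. Liu, ``Theoretical analysis for extended target recovery in randomized stepped frequency radars,'' arXiv:1908.02929.
\bibitem{Mishra2020} K. V. Mishra, S. Mulleti, and Y. C. Eldar, ``RaSSteR: Random sparse step-frequency radar,'' arXiv:2004.05720.
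\bibitem{Li2021} Y. Li, T. Huang, X. Xu, Y. Liu, L. Wang, and Y. C. Eldar, ``Phase transitions in frequency agile radar using compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{Candes2006} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 2, 2006.
\bibitem{Rauhut2007} H. Rauhut, ``Random sampling of sparse trigonometric polynomials,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 22, no. 1, 2007.
\bibitem{Candes2011} E. J. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 11, 2011.
\bibitem{Burstein2026} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568.
\bibitem{Candes2007} E. J. Cand\`es and J. Romberg, ``Sparsity and incoherence in compressive sampling,'' \emph{Inverse Problems}, vol. 23, no. 3, 2007.
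\bibitem{Chen2026a} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, ``A linear sparsity guarantee on random supports for subsampled unitary matrices,'' arXiv:2612.01557.
\bibitem{Chen2026b} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{Fuchs2004} J.-J. Fuchs, ``On sparse representations in arbitrary redundant bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.
\bibitem{Marcus2015} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol. 182, no. 1, 2015.
\bibitem{Tropp2012} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, no. 4, 2012.
\bibitem{Talagrand1995} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
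\bibitem{Tao2012} T. Tao, \emph{Topics in Random Matrix Theory}. American Mathematical Society, 2012.
\bibitem{Srivastava2013} N. Srivastava and R. Vershynin, ``Covariance estimation for distributions with $2+\varepsilon$ moments,'' \emph{Ann. Probab.}, vol. 41, no. 5, 2013.
\bibitem{Koltchinskii2015} V. Koltchinskii and S. Mendelson, ``Bounding the smallest singular value of a random matrix without concentration,'' \emph{Int. Math. Res. Not.}, 2015; arXiv:1312.3580.
\bibitem{Bandeira2018} A. S. Bandeira, M. E. Lewis, and D. G. Mixon, ``Discrete uncertainty principles and sparse signal processing,'' \emph{J. Fourier Anal. Appl.}, vol. 24, 2018; arXiv:1504.01014.
\bibitem{Cohen2015} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.
\bibitem{McSherry2007} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.
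\bibitem{Aizenman1993} M. Aizenman and S. Molchanov, ``Localization at large disorder and at extreme energies: An elementary derivation,'' \emph{Comm. Math. Phys.}, vol. 157, 1993.
\bibitem{Chernozhukov2018} V. Chernozhukov \emph{et al.}, ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econom. J.}, vol. 21, no. 1, 2018.
\bibitem{Lyubarskii2010} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{Pisier1986} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol. 1206. Springer, 1986.
\end{thebibliography}

\end{document}
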